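# Risk spectra and the complexity of two-stage mixed-integer recourse models with dispersed normal right-hand sides

Claude

*Autonomous unpublished manuscript*

## Abstract

Convex approximations solve risk-averse mixed-integer recourse models up to an error that is fixed by the distribution. We study the cost of reaching an arbitrary accuracy ε. We consider spectral risk measures with a bounded, efficiently computable spectrum, and models in which only the right-hand side is random and the LP-relaxation is strongly convex near its optimum. Solving a second-stage problem counts as one step. Suppose that the spectrum has $k$ jumps and that its continuous part has a derivative of bounded variation. For normal right-hand sides whose standard deviation exceeds an explicit threshold, we give a randomized algorithm that finds a globally ε-optimal solution. Its running time is $\varepsilon^{-k/2}$ times a polynomial of absolute degree in the input length, $1/\varepsilon$ and the inverse curvature. No dimension is fixed. Conversely, any $k$ levels at which a spectrum is not locally Lipschitz produce $k$ concave directions in a model with a single integer variable, however large the dispersion. Under the randomized strong exponential time hypothesis, the optimal running time exponent is therefore $k/2+O(1)$ for the spectra above, and it is infinite for every spectrum with infinitely many such levels.

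**Keywords** Stochastic programming · Mixed-integer recourse · Spectral risk measures · Computational complexity

## 1 Introduction

In a two-stage mixed-integer recourse (MIR) model, a decision is taken under uncertainty and is later corrected by actions that are partly discrete. A risk-averse decision maker evaluates the cost of these corrections with a risk measure, typically the conditional value-at-risk (CVaR) or a mixture of CVaRs. The resulting objective is generally non-convex.

One response is to replace the objective by a convex function. Error bounds for such approximations are known for the expectation [1, 2] and for mean-CVaR [3], with refinements that use higher or mixed derivatives of the density [4, 5]. Van Beesten, Romeijnders and Roodbergen [6] cover law invariant coherent risk measures and give a decomposition algorithm for the spectral ones. For normal right-hand sides with standard deviation σ their bound is of order $1/\sigma$. These guarantees improve with the dispersion, but for a given model they do not tend to zero as more computing time is spent.

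Methods with polynomial guarantees and no such floor are known in other settings. Sampling gives approximation schemes for classes of models with continuous recourse [7], also under spectral risk measures [8]. Algorithms for block-structured integer programs are polynomial when block dimensions and coefficients are bounded; see [9] and its references. Exact convexity has been characterized for risk-neutral simple integer recourse [10]. We know of no published approximation scheme for risk-averse MIR models of unrestricted dimension.

The experiments in [6, Sect. 7.2] hint that the shape of the risk spectrum matters. There, a smoothed CVaR, implemented as a mixture of five CVaRs, usually has a smaller approximation error than a single CVaR. The authors suggest that mixed CVaR models may therefore be easier to solve. In this paper we determine how the spectrum affects the worst-case cost of solving a dispersed model accurately. Throughout, only the right-hand side is random and the spectrum is bounded.

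Our first contribution is an approximation scheme. It applies to spectra with $k$ jumps whose continuous part has a derivative of bounded variation. It requires a sufficiently dispersed normal right-hand side and an LP-relaxation that is strongly convex near its optimum. The scheme reduces the model to about $\varepsilon^{-k/2}$ convex problems, each of which needs polynomially many second-stage solves. For $k=0$, the MIR model itself is convex on a ball that contains all its optimal tender vectors.

Our second contribution is a converse that holds for every bounded spectrum. From any $k$ levels at which the spectrum is not locally Lipschitz, we construct a model whose recourse function is strongly concave in $k$ directions. The model has one integer variable, and its dispersion can be arbitrarily large.

Our third contribution, and the main result, is the resulting classification (Theorem 5). Under the randomized strong exponential time hypothesis, the optimal exponent for the spectra covered by our scheme is $k/2$, up to an absolute additive constant. Infinitely many jumps, however small, rule out a fully polynomial scheme. Thus smoothing the spectrum removes the non-convexity near the optimum, whereas approximating a smooth spectrum by more and more CVaRs drives the exponent to infinity.

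Several ingredients have known origins. The threshold formula for CVaR is from [11] and was applied to MIR models in [12]. The idea that wide smoothing makes a function convex on bounded sets is familiar from continuation methods [13]. The count $\varepsilon^{-k/2}$ appears in Vavasis' scheme for quadratic programs with $k$ negative eigenvalues [14]. Our reduction splits the variables of a formula into groups, as in [15].

Section 2 defines the model. Section 3 proves convexity for fixed thresholds, and Sect. 4 turns this into an algorithm. Section 5 contains the lower bounds and the classification, and Sect. 6 concludes.

## 2 Problem definition

### 2.1 Risk-averse MIR model

We study the problem

$$
\min_{x\in X}\{c^Tx+Q(Tx)\},\qquad Q(z):=\rho\big(v(h-z)\big),\quad z\in\mathbb R^m, \tag{1}
$$

where

$$
v(s):=\min\{q^Ty\mid Wy=s,\ y\in\mathbb Z_+^{n_2}\times\mathbb R_+^{n_3}\}.
$$

Dropping the integer restrictions gives $v_{LP}$ and $Q_{LP}$. Let $E$ be the range of $T$, and let $\pi(z):=\min\{c^Tx\mid x\in X,\ Tx=z\}$. Then (1) amounts to minimizing $\pi+Q$ over the tender vectors $z\in E$. Norms are Euclidean unless indicated otherwise.

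**Assumption 1**

- (a) $X$ is a non-empty rational polytope, and $c,T,W,q$ are deterministic and rational.
- (b) $v$ is finite on $\mathbb R^m$.
- (c) $h$ has a finite mean and a density $f$ such that $\int|\partial_ef|\le\sigma^{-1}$ and $\int|\partial_e^2f|\le\sigma^{-2}$ for every unit vector $e$.

By (a) and (b), $v_{LP}$ is convex and $L$-Lipschitz for some $L>0$. Moreover, $0\le v-v_{LP}\le\gamma$ for some finite γ; see [1, 16]. For coordinate directions, the first integral in (c) is the expected total variation used in [6]. Condition (c) holds if $h\sim N(\bar h,\sigma^2I)$. In that case, with $\bar h$ and σ rational, we call the model *normal*.

### 2.2 Risk spectra

The risk measure is spectral [17], that is,

$$
\rho(Y)=\int_0^1\phi(p)F_Y^{-1}(p)\,dp=\int_{[0,1)}\mathrm{CVaR}_\beta(Y)\,d\mu(\beta).
$$

Here $F_Y^{-1}$ is the left quantile function. The spectrum φ is non-negative, non-decreasing, bounded, right-continuous, continuous at 1, and integrates to one. The Kusuoka measure [18] is $d\mu(\beta)=(1-\beta)\,d\phi(\beta)$, where $d\phi$ has mass $\phi(0)$ at zero. So the jumps of φ are the atoms of μ in $(0,1)$.

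**Definition 1** A level $\beta\in(0,1)$ is *singular* if φ is not Lipschitz on any neighborhood of β. We call ρ *regular with $k$ jumps* if

$$
\phi=\phi_0+\sum_{j=1}^kd_j\mathbf 1_{[\beta_j,1]},\qquad d_j>0,\quad 0<\beta_1<\dots<\beta_k<1,
$$

where $\phi_0$ is absolutely continuous and $\phi_0'$ has finite total variation $|\Delta|\phi_0'$. In that case we write $K:=4\phi(1)+3|\Delta|\phi_0'$.

The singular levels of a regular risk measure are exactly its jumps. CVaR and mean-CVaR are regular with $k=1$. The expectation, the spectrum $\phi(p)=2p$, and the piecewise linear smoothed CVaR of [6] are regular with $k=0$.

### 2.3 Granularity, curvature and running time

The natural cost scale of the model is $L\sigma$, and we measure all costs against it.

**Definition 2** The *granularity* of the model is $\eta:=\gamma/(L\sigma)$. The model has *curvature* $\kappa\in(0,1]$ if, for some minimizer $z^0$ of $\pi+Q_{LP}$, the function $Q_{LP}$ is strongly convex with modulus $\kappa L/\sigma$ on $\{z\in E\mid\|z-z^0\|\le\sigma\}$. A point $x\in X$ is *ε-optimal* if its optimality gap is at most $\varepsilon L\sigma$.

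Strong convexity of continuous recourse functions is studied in [19, 20], and Example 1 below gives an explicit κ. Unless stated otherwise, we divide right-hand sides by σ and costs by $L\sigma$. In these *standard units*, Assumption 1(c) holds with $\sigma=1$, the function $v_{LP}$ is 1-Lipschitz, and $0\le v-v_{LP}\le\eta$.

In statements on running time, ρ is fixed and constants may depend on it. We assume that the values of φ at rational points, and the numbers $\beta_j,d_j$ in Definition 1, are computable in time polynomial in the number of digits. The input consists of a normal model, the bounds $L$ and κ, and $\varepsilon\in(0,1)$. Its length is ℓ, with matrices given by their non-zero entries. Algorithms are randomized and must succeed with probability at least $2/3$. An evaluation of $v$ counts as one step. Hence polynomial bounds are ordinary polynomial-time bounds whenever the second stage is polynomially solvable, for instance for totally unimodular integer recourse.

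## 3 Convexity for fixed thresholds

In this section and the next, ρ is regular with $k$ jumps. For a measurable function $w$ of at most linear growth and thresholds $\zeta\in\mathbb R^k$, define

$$
G_w(z,\zeta):=\int_0^1\phi_0(p)F^{-1}_{w(h-z)}(p)\,dp+\sum_{j=1}^kd_j\Big((1-\beta_j)\zeta_j+\mathbb E\big[(w(h-z)-\zeta_j)^+\big]\Big).
$$

Write $G:=G_v$ and $G_{LP}:=G_{v_{LP}}$. By [11],

$$
Q(z)=\min_\zeta G(z,\zeta),\qquad Q_{LP}(z)=\min_\zeta G_{LP}(z,\zeta), \tag{2}
$$

and the minima are attained at the $\beta_j$-quantiles of the respective second-stage costs.

We first show that a uniformly small change of $w$ changes the curvature of $G_w$ only slightly, even if the change is discontinuous. We write $\Delta_u^2D(z):=D(z+u)-2D(z)+D(z-u)$.

**Lemma 1** *Suppose that $|w_1-w_2|\le\theta$ everywhere and $\|\zeta^1-\zeta^2\|_\infty\le\theta$. Then $D:=G_{w_1}(\cdot,\zeta^1)-G_{w_2}(\cdot,\zeta^2)$ satisfies, for all $z,u\in\mathbb R^m$,*

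$$
|D(z+u)-D(z)|\le K\theta\|u\|,\qquad|\Delta_u^2D(z)|\le K\theta\|u\|^2.
$$

**Proof** We may assume that $\phi_0$ is smooth. Indeed, mollifying $\phi_0'$ does not increase its variation and yields uniformly convergent approximations of $\phi_0$.

Fix a unit vector $e$. Let $F_i(t):=\mathbb P(w_i(h-z)\le t)$, and let dots denote derivatives with respect to $z$ in the direction $e$. Then

$$
\dot F_i(t)=\int_{\{w_i\le t\}}\partial_ef(s+z)\,ds,\qquad\ddot F_i(t)=\int_{\{w_i\le t\}}\partial_e^2f(s+z)\,ds.
$$

Both are at most one in absolute value. For each $s$, the conditions $w_1(s)\le t$ and $w_2(s)\le t$ disagree on a $t$-interval of length at most θ. Hence

$$
\int|\dot F_1-\dot F_2|\,dt\le\theta,\qquad\int|\ddot F_1-\ddot F_2|\,dt\le\theta. \tag{3}
$$

The two quantile functions differ by at most θ. So, for every smooth ψ on $[0,1]$,

$$
\int|\psi(F_1)-\psi(F_2)|\,dt\le\int_0^1|\psi'(p)|\,|F_1^{-1}(p)-F_2^{-1}(p)|\,dp\le\theta\,|\Delta|\psi. \tag{4}
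$$

Let $\Gamma_0$ be a primitive of $\phi_0$. The contribution of $\phi_0$ to $D$ is $\int(\Gamma_0(F_2)-\Gamma_0(F_1))\,dt$. The first two directional derivatives of $\Gamma_0(F_i)$ are

$$
\phi_0(F_i)\dot F_i\qquad\text{and}\qquad\phi_0(F_i)\ddot F_i+\phi_0'(F_i)\dot F_i^2.
$$

By (3) and (4), the first derivatives for $i=1,2$ differ in $L^1(dt)$ by at most $2\phi_0(1)\theta$. The second derivatives differ by at most

$$
\big(2\phi_0(1)+2\|\phi_0'\|_\infty+|\Delta|\phi_0'\big)\theta\le\big(4\phi_0(1)+3|\Delta|\phi_0'\big)\theta,
$$

where we use $\|\phi_0'\|_\infty\le\phi_0(1)+|\Delta|\phi_0'$. These bounds hold at every $z$, so by Fubini's theorem they carry over to first and second differences.

Up to a constant, jump $j$ contributes $d_j\int\psi_j(s)f(s+z)\,ds$ to $D$, where $\psi_j:=(w_1-\zeta_j^1)^+-(w_2-\zeta^2_j)^+$. Since $|\psi_j|\le2\theta$, the first two directional derivatives of this term are bounded by $2d_j\theta$. Summing and using $\phi(1)=\phi_0(1)+\sum_jd_j$ completes the proof. □

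**Corollary 1** *(a) If $\eta\le1$, then $G(\cdot,\zeta)$ has a $2K$-Lipschitz gradient for every ζ.*

*(b) If $k=0$, then, in the original units, $Q$ is convex on every convex set on which $Q_{LP}$ is strongly convex with modulus $K\gamma/\sigma^2$.*

**Proof** The first inequality of Lemma 1, applied to $v_{LP}$ and $v_{LP}(\cdot+u)$, gives $|\Delta_u^2G_{LP}|\le K\|u\|^2$. Applied to $v$ and $v_{LP}$, the lemma shows that $G$ is Lipschitz in $z$, uniformly in ζ, and that $|\Delta^2_uG-\Delta_u^2G_{LP}|\le K\eta\|u\|^2$. Both claims follow. □

If $k\ge1$, then $G_{LP}(\cdot,\zeta)$ may be almost flat for badly chosen thresholds. We therefore work near the optimum. Let $\zeta^0$ be the vector of $\beta_j$-quantiles of $v_{LP}(h-z^0)$, and put

$$
r:=\frac{\kappa}{4K},\qquad\eta_0:=\frac{\kappa r^2}{64}=\frac{\kappa^3}{1024K^2},\qquad B:=\{z\in E\mid\|z-z^0\|\le r\}.
$$

**Theorem 1** *Let ρ be regular, and let the model satisfy Assumption 1 with curvature κ and granularity $\eta\le\eta_0$.*

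*(a) If $(\pi+Q_{LP})(z)\le(\pi+Q_{LP})(z^0)+2\eta_0$, then $\|z-z^0\|\le r/4$. This applies to every minimizer of $\pi+Q$.*

*(b) For $z\in B$, the first minimum in (2) is attained at some ζ with $\|\zeta-\zeta^0\|_\infty\le2r$.*

*(c) Whenever $\|\zeta-\zeta^0\|_\infty\le 2r$, the function $G(\cdot,\zeta)$ is strongly convex on $B$ with modulus $\kappa/2$.*

**Proof** By convexity and Definition 2, the value of $\pi+Q_{LP}$ at $z$ exceeds its minimum by at least $\frac\kappa2\min\{\|z-z^0\|,1\}^2$. Together with $0\le Q-Q_{LP}\le\eta$, this gives (a). Part (b) follows from

$$
|v(h-z)-v_{LP}(h-z^0)|\le\eta+\|z-z^0\|\le2r,\qquad z\in B. \tag{5}
$$

For (c), let $u\in E$ with $\|u\|\le1$. The function $G_{LP}(\cdot,\zeta^0)$ majorizes $Q_{LP}$ and equals it at $z^0$. Hence $\Delta_u^2G_{LP}(z^0,\zeta^0)\ge\kappa\|u\|^2$. For $z\in B$, apply Lemma 1 at $z^0$ to $w_1=v(\cdot-z+z^0)$ and $w_2=v_{LP}$ with $\theta=2r$. This gives

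$$
\Delta_u^2G(z,\zeta)\ge(\kappa-2Kr)\|u\|^2=\tfrac\kappa2\|u\|^2.
$$

Since $G$ is continuous, (c) follows. □

So all non-convexity near the optimum comes from the choice of $k$ numbers, regardless of the number of integer variables.

## 4 Approximation scheme

### 4.1 Algorithm construction

The algorithm uses the following sampling estimates.

**Lemma 2** *Consider a normal model with $\eta\le1$. With probability at least $1-p$, and in time polynomial in the input length, $1/\delta$ and $\log(1/p)$, one can estimate $Q(z)$ and $\nabla_zG(z,\zeta)$ within δ at given $z,\zeta$, and one can find a δ-optimal solution of the LP-relaxation.*

**Proof** Let $Y$ be $v(h-z)$ or $v_{LP}(h-z)$, with distribution function $F$. Gaussian concentration gives

$$
\mathbb P\big(|Y-\mathbb E[v_{LP}(h-z)]|\ge1+t\big)\le2e^{-t^2/2},\qquad t\ge0. \tag{6}
$$

The empirical distribution function $F_N$ of $N$ samples therefore satisfies

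$$
\mathbb E\int|F_N-F|\,dt\le N^{-1/2}\int\sqrt{F(1-F)}\,dt=O(N^{-1/2}).
$$

Both $Q$ and $G$ are $\phi(1)$-Lipschitz functionals of $F$ in this distance. Medians of repeated empirical estimates thus give their values. By Corollary 1(a), finite differences give the gradient.

The sample average approximation of $Q_{LP}(z)$ has bias $O(N^{-1/2})$. It is 1-Lipschitz in $z$ and $\phi(1)N^{-1/2}$-Lipschitz in the sample. Apply Gaussian concentration at each point of a $\delta/8$-net of $TX$. The logarithm of the size of the net is polynomial, so a polynomial $N$ gives a uniform error of at most $\delta/2$. The empirical risk is a maximum over permutations [6, Lemma 5]. Dualizing this assignment problem turns the sampled model into a linear program of polynomial size. □

A uniform grid of thresholds may need mesh ε, because the second-stage cost can have atoms. We reduce the count by adding sampled costs to a coarser grid. Below, $C$ is a sufficiently large constant that depends only on ρ.

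**Algorithm 1**

1. Compute an $\eta_0$-optimal solution $\hat x$ of the LP-relaxation, and put $\hat z:=T\hat x$. If $\varepsilon\ge2\eta_0$, return $\hat x$.
2. If $k\ge1$, put $\tau:=\sqrt\varepsilon/C$ and draw $\lceil C\tau^{-1-1/k}\rceil$ independent values $Y_1,Y_2,\dots$ of $v(h-\hat z)$. Let $\mathcal T$ consist of these values and the points $Y_1+i\tau$ with $i\in\mathbb Z$ and $|i\tau|\le C$.
3. Put $\delta:=\kappa\varepsilon/(12K)$ and $I:=\lceil r^{-1}\ln(1/\delta)\rceil$. For each $\zeta\in\mathcal T^k$ (once if $k=0$), start from $z^{(0)}:=\hat z$. For $i=0,\dots,I$, estimate $\nabla_zG(z^{(i)},\zeta)$ within δ by $g_i$, and solve the convex quadratic program
$$
z^{(i+1)}:=\arg\min_z\{\pi(z)+g_i^Tz+K\|z-z^{(i)}\|^2\}.
$$
Store a point $x\in X$ that attains $\pi(z^{(I+1)})$.
4. Estimate the objective of (1) within $\varepsilon/4$ at all stored points, and return the best one.

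### 4.2 Performance guarantee

**Theorem 2** *There is an absolute constant $b_1$ with the following property. Let ρ be regular with $k$ jumps. For every normal model with curvature κ and*

$$
\sigma\ge\frac{1024K^2\gamma}{L\kappa^3},
$$

*Algorithm 1 returns an ε-optimal solution with probability at least $2/3$, in time*

$$
O\Big(\varepsilon^{-k/2}\big(\ell/(\kappa\varepsilon)\big)^{b_1}\Big).
$$

**Proof** The condition on σ says that $\eta\le\eta_0$. The point $\hat x$ is $2\eta_0$-optimal for (1), so we may assume $\varepsilon<2\eta_0\le r^2/32$. Choose the failure probabilities in Lemma 2 such that all its applications succeed jointly with probability at least $0.9$. Let $z^*$ minimize $\pi+Q$. By Theorem 1(a), $z^*$ and $\hat z$ lie within $r/4$ of $z^0$.

*The grid contains a good threshold vector.* Let $F$ be the distribution function of $v(h-z^*)$, and put $\zeta_j^*:=F^{-1}(\beta_j)$. The interval $[\zeta_j^*,F^{-1}(\beta_j+\tau)]$ has probability at least τ under $F$. Since $\|z^*-\hat z\|\le1$, the likelihood ratio between the laws of $h-z^*$ and $h-\hat z$ has $L^{k+1}$-norm at most $e^{k/2}$. By Hölder's inequality, each $Y_i$ hits the interval with probability $\Omega(\tau^{1+1/k})$.

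For large $C$, therefore, the following holds with probability at least $0.9$: all $k$ intervals are hit and, by (6), $|\zeta_j^*-Y_1|\le C-1$ for all $j$. Let $\zeta_j$ be the smallest element of $\mathcal T$ that is at least $\zeta_j^*$. Then $\zeta_j-\zeta_j^*\le\tau$, and $F(t)\le\beta_j+\tau$ for $t<\zeta_j$. Hence

$$
G(z^*,\zeta)-Q(z^*)=\sum_{j=1}^kd_j\int_{\zeta_j^*}^{\zeta_j}(F(t)-\beta_j)\,dt\le\phi(1)\tau^2\le\varepsilon/4. \tag{7}
$$

By (5), $\|\zeta-\zeta^0\|_\infty\le\eta+r/4+\tau\le2r$. So Theorem 1(c) applies to this ζ.

*The run for this vector converges.* Let $z^\zeta$ be a global minimizer of $\pi+G(\cdot,\zeta)$. By (7) and $G\ge Q_{LP}$, Theorem 1(a) applies to $z^\zeta$. The ball in $E$ of radius $r/2$ around $z^\zeta$ thus contains $\hat z$ and lies in $B$.

On $B$, a gradient step within $E$ with step size $1/(2K)$ contracts distances by the factor $1-\kappa/(4K)=1-r$. The proximal map of π is non-expansive, and $z^\zeta$ is a fixed point of the exact iteration. As usual for inexact proximal gradient methods [21], we obtain

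$$
\|z^{(i+1)}-z^\zeta\|\le(1-r)\|z^{(i)}-z^\zeta\|+\delta/(2K).
$$

Since $\delta\le Kr^2$, the iterates stay in the ball, and $\|z^{(i)}-z^\zeta\|\le3\delta/\kappa$ for $i\ge I$. Now compare $z^{(I+1)}$ with $z^\zeta$ in the last quadratic program, and use the smoothness and convexity of $G$. This shows that $\pi+G(\cdot,\zeta)$ at $z^{(I+1)}$ exceeds its minimum by at most

$$
K\|z^{(I)}-z^\zeta\|^2+\delta\|z^{(I+1)}-z^\zeta\|\le\varepsilon/4.
$$

By (7) and $Q\le G$, the stored point is $\varepsilon/2$-optimal. Step 4 loses at most another $\varepsilon/2$. Finally, there are $O(\tau^{-k-1})=O(\varepsilon^{-(k+1)/2})$ runs, and each takes polynomial time of absolute degree. □

**Remark 1** Finite precision suffices, although $v$ may be discontinuous. By Assumption 1(b), the continuous columns of $W$ generate a full-dimensional cone. Hence there are $u_0$ and $C_0$ of polynomial encoding length such that $v\le C_0\theta$ on $\theta(u_0+[-1,1]^m)$ for all $\theta>0$. Subadditivity gives

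$$
v(s+\theta u_0)-C_0\theta\le v(s')\le v(s-\theta u_0)+C_0\theta\qquad\text{if }\|s'-s\|_\infty\le\theta.
$$

Since $z\mapsto\mathbb E[v(h-z)]$ is 2-Lipschitz, rounding a sample to precision θ changes its cost by at most $(4\|u_0\|+2C_0)\theta$ in mean absolute value. Polynomially many digits for samples and iterates are therefore enough. By (6), logarithmically many digits of the risk weights are enough.

**Example 1** Let $v(s)=\sum_{i=1}^m\lceil s_i\rceil^+$, so that $\gamma=m$ and $L=\sqrt m$. Suppose that $\phi(0)>0$ and that $|(Tx)_i-\bar h_i|\le3\sigma$ on $X$. The function $Q_{LP}(z)-\phi(0)\mathbb E[v_{LP}(h-z)]$ is convex. Hence the model has curvature $\kappa=\phi(0)\Phi'(4)/\sqrt m$, where Φ is the standard normal distribution function. Theorem 2 gives a scheme that is polynomial in ℓ and $1/\varepsilon$ once σ exceeds a constant multiple of $m^2$.

## 5 Lower bounds

From now on φ is any bounded spectrum, and $\beta_1<\dots<\beta_k$ are $k\ge1$ of its singular levels.

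### 5.1 Concave directions

For an integer $A\ge2$, consider the second stage

$$
v(s)=\min\{y_1+Ay_2\mid y_1+y_2\ge s_i,\ i=0,\dots,k,\ \ y_1\in\mathbb Z_+,\ y_2\in\mathbb R_+\}. \tag{8}
$$

Here a peak shortage is covered by whole units and by an expensive divisible supply. We have $v_{LP}(s)=\max\{0,s_0,\dots,s_k\}$, and we can take $L=\gamma=1$ for every $A$. Thus $\eta=1/\sigma$.

In standard units, $v=\chi(v_{LP})$. The function χ is continuous with $\chi(0)=0$. It has slope $A$ on the *ramps* $[i\eta,i\eta+\eta/A]$, $i\in\mathbb Z_+$, and is constant between them. Each ramp has $d\chi$-mass η, so $\int_0^\infty e^{-t}d\chi(t)\le2$ if $\eta\le1$.

Take $E=\{z\mid z_0=0\}$, identified with $\mathbb R^k$. In standard units, let $h\sim N(\bar h,I)$ with $\bar h=(\bar h_0,0,\dots,0)$, where $\bar h_0$ is an integer such that $\bar h_0+\Phi^{-1}(\beta_1/2)\ge1$. The distribution function of $\max_i(h_i-z_i)$ is

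$$
P(t,z):=\Phi(t-\bar h_0)\prod_{i=1}^k\Phi(t+z_i).
$$

Its $p$-quantile $t_p(z)$ is smooth in $(p,z)$ and 1-Lipschitz in $z$. It is at least one if $p\ge\beta_1/2$.

**Lemma 3** *There are a closed ball $U\subset\mathbb R^k$, disjoint compact intervals $J_j\subset(\beta_1/2,1)$ with $\beta_j$ in their interiors, and constants $c_1,\kappa\in(0,1]$, all independent of $A$ and σ, such that the following hold for all choices of $p_j\in J_j$.*

*(a) $\sum_j(u^T\nabla t_{p_j}(z))^2\ge c_1\|u\|^2$ for all $z\in U$ and $u\in\mathbb R^k$.*

*(b) Under $z\mapsto(t_{p_j}(z))_{j=1}^k$, the image of the concentric ball of half the radius contains an axis-parallel cube of side $c_1$.*

*(c) If $T$ has range $E$ and $TX\subset U$, then the model has curvature κ.*

**Proof** Write $t_j:=t_{\beta_j}(z)$. Up to a non-zero factor that does not depend on $i$, the derivative $\partial t_j/\partial z_i$ equals $\Phi'(t_j+z_i)/\Phi(t_j+z_i)$. Put $z_i=s+i$. After scaling rows and columns, the Jacobian has entries $e^{-it_j}/\Phi(t_j+s+i)$. As $s\to\infty$, the $t_j$ converge to the distinct numbers $\bar h_0+\Phi^{-1}(\beta_j)$. The scaled Jacobian thus converges to a non-singular Vandermonde matrix. Fix a large $s$. Continuity gives (a), and the inverse function theorem for $(p,z)\mapsto(p,(t_{p_j}(z))_j)$ gives (b).

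For (c), let $\lambda:=\log\Phi$, so that $\lambda'>0>\lambda''$. Put $s_0:=t_p-\bar h_0$, $s_i:=t_p+z_i$ and $u_0:=0$. Differentiating $\sum_{i=0}^k\lambda(s_i)=\log p$ twice in a direction $u\ne0$ gives

$$
\partial_u^2t_p\sum_{i=0}^k\lambda'(s_i)=-\sum_{i=0}^k\lambda''(s_i)(\partial_ut_p+u_i)^2>0.
$$

So every $t_p$ has a positive definite Hessian. Now $Q_{LP}(z)=\int_0^1\phi(p)\,t_p(z)^+dp$, and both $\phi(p)$ and $t_p(z)$ are positive for $p>\beta_1$. By compactness, $Q_{LP}$ is strongly convex on the points within distance one of $U$. □

The $k$ quantiles can thus be moved independently. We place each of them on a ramp.

**Theorem 3** *Let $\beta_1,\dots,\beta_k$ be singular levels, and let $M\ge1$. For every sufficiently large integer σ there are an integer $A$ and a ball $U'\subset U$, with rational center and radius $\eta/(16A)$, on which the recourse function of (8) splits as $Q=Q_1+Q_2$. Here $Q_1$ is infinitely differentiable with $\nabla^2Q_1\preceq-MI$, and*

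$$
Q_2(z)=\int_0^\infty\big(\Gamma(1)-\Gamma(P(t,z))\big)\,d\chi(t) \tag{9}
$$

*for a convex function Γ with slopes in $[0,\phi(1)]$. If $M$ exceeds a constant independent of σ, then $Q$ is strongly concave on $U'$ with modulus one. If all $\beta_j$ are jumps, then $A$ can be chosen independently of σ.*

**Proof** The $p$-quantile of $v(h-z)$ is $\int_0^\infty\mathbf 1\{P(t,z)<p\}\,d\chi(t)$. Hence

$$
Q=\int_{[0,1)}R_\beta\,d\phi(\beta),\qquad R_\beta(z):=\int_0^\infty\min\{1-\beta,\,1-P(t,z)\}\,d\chi(t).
$$

For every multi-index α, the normal tails give

$$
|\partial_z^\alpha(1-P(t,z))|\le C_\alpha e^{-t},\qquad t\ge0,\ z\in U. \tag{10}
$$

So $\int_0^\infty\sup_U\|\nabla_z^2P\|\,d\chi\le c_2$ for a constant $c_2$ independent of $A$ and σ. Since a minimum of concave functions is concave, $R_\beta-\frac{c_2}2\|\cdot\|^2$ is concave on $U$ for every β.

Suppose that $t_\beta(z)$ lies in the interior of a ramp. Then $R_\beta$ is smooth near $z$, with gradient $-\int_{t_\beta}^\infty\nabla_zP\,d\chi$. Since $\nabla_zP=-\partial_tP\,\nabla t_\beta$ at $t=t_\beta$, we obtain

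$$
\nabla^2R_\beta=-A\,\partial_tP(t_\beta,z)\,\nabla t_\beta\nabla t_\beta^T-\int_{t_\beta}^\infty\nabla_z^2P\,d\chi. \tag{11}
$$

Choose $c_3$ such that $\partial_tP(t_\beta(z),z)\ge1/c_3$ for all $\beta\in\bigcup_jJ_j$ and $z\in U$. Then $t_\beta$ is $c_3$-Lipschitz in β on each $J_j$.

Fix a large σ, so that in particular $\eta\le c_1$, and let $\Lambda>0$. Because $\beta_j$ is singular, $J_j$ contains an interval with rational endpoints on which the average slope of φ is at least $2\Lambda$. Subdivide this interval evenly. For every sufficiently small τ, this gives an interval $I_j=(p_j',p_j]\subset J_j$ with rational endpoints such that

$$
p_j-p_j'\le\tau,\qquad\phi(p_j)-\phi(p_j')\ge\Lambda\tau.
$$

We use this with $\tau=\eta/(4c_3A)$ for a large integer $A$.

By Lemma 3(b), there is a point $z'$ at which every $t_{p_j}(z')$ is the midpoint of a ramp. Choose the center of $U'$ within $\eta/(16A)$ of $z'$. For $\beta\in I_j$ and $z\in U'$, the quantile $t_\beta(z)$ is then within $3\eta/(8A)$ of that midpoint. So it stays uniformly inside the ramp, and $Q_1:=\sum_j\int_{I_j}R_\beta\,d\phi(\beta)$ is smooth on $U'$.

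Apply Lemma 3(a) at the minimizers of $(u^T\nabla t_\beta)^2$ over the closures of the $I_j$. Together with (11), this gives for every unit vector $u$

$$
-u^T\nabla^2Q_1u\ge\frac{Ac_1}{c_3}\min_j\big(\phi(p_j)-\phi(p_j')\big)-c_2\phi(1)\ge\frac{c_1\eta\Lambda}{4c_3^2}-c_2\phi(1). \tag{12}
$$

This is at least $M$ if Λ was chosen large enough. If all $\beta_j$ are jumps, take instead intervals $I_j\ni\beta_j$ of length at most τ. The first inequality in (12) then gives the same conclusion with $A$ independent of σ.

The remainder $Q_2:=Q-Q_1$ has the form (9), where $\Gamma'(p)$ is the $d\phi$-mass of $[0,p]\setminus\bigcup_jI_j$. Finally, $Q_2-\frac12c_2\phi(1)\|\cdot\|^2$ is concave. So $Q$ is strongly concave with modulus one if $M\ge1+c_2\phi(1)$. □

For jumps, the difficulty begins at the order $1/\sigma$ of the error bound in [6]. The following consequence needs no complexity hypothesis. It uses the hidden bump argument of [22].

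**Corollary 2** *Let φ have at least $k$ jumps, and consider the model of Theorem 3 in the original units. Suppose that the first-stage cost is a convex function on $U'$, accessible only through an oracle for values and subgradients. For large σ and $t$, reaching an optimality gap of $1/(t\sigma)$ with probability $2/3$ requires $\Omega(t^{k/2})$ oracle calls in the worst case, with a constant independent of σ.*

**Proof** The function $-Q$ is strongly convex with modulus $1/\sigma$ on a ball of radius $1/(16A)$. This ball contains the disjoint supports of $\Omega(t^{k/2})$ smooth bumps $\psi_i\ge0$ of height $2/(t\sigma)$ with Hessian norm at most $1/\sigma$. Take the convex first-stage cost $-Q-\psi_i$ for a uniformly random $i$. The objective is $-\psi_i$, so the output must lie in the support of $\psi_i$. A query outside that support excludes at most one index. □

### 5.2 Lower bound on the running time

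We now return to explicit linear first stages. By SETH we mean the randomized strong exponential time hypothesis [23]. It states that for no $\theta<1$ can satisfiability of CNF formulas in $n$ variables be decided in randomized time $O(2^{\theta n})$ for every fixed clause width.

The reduction uses the first stage to cancel $Q$ up to a concave quadratic. Tabulating $Q$ on a grid would make the instance too large. The next lemma provides a linear program whose size exponent does not depend on $k$.

**Lemma 4** *There is an absolute constant $b_2$ with the following property. For every integer $\nu\ge2$, one can choose $M$ in Theorem 3 such that each resulting model has a constant $C$ for which the following holds. Let $z^1$ be the center of $U'$, let δ be a power of two, and let $C\delta^{\nu+1}\le\varepsilon\le\delta\le1/C$. In time $O(\varepsilon^{-b_2})$ one can construct a linear minimization problem with bounded variables and encoding length $\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)$, with right-hand side affine in $u$, whose optimal value $H(u)$ satisfies*

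$$
\big|H(u)+Q(z^1+u)+\|u\|^2\big|\le\varepsilon,\qquad u\in[0,\delta]^k.
$$

**Proof** The construction is given in the appendix. □

**Theorem 4** *Let ρ have at least $k$ singular levels, let κ be as in Lemma 3, and let $b_2\le a<k/2$. For every sufficiently large integer σ there is an integer $A$ such that, under SETH, no algorithm finds ε-optimal solutions in time $O((\ell+1/\varepsilon)^a)$ for all normal models with second stage (8), standard deviation σ and curvature κ.*

**Proof** Choose ν such that $(2+6/(\nu-1))a<k$, and fix the second stage given by Lemma 4. Consider a formula of fixed width in $n$ variables, where $n$ is a large multiple of $k$. Split the variables into $k$ equal groups, each with $N:=2^{n/k}$ partial assignments. Put

$$
\delta:=2^{-\lceil3n/(k(\nu-1))\rceil},\qquad\varepsilon:=\frac{\delta^2}{8kN^2},\qquad s_l:=\frac{l\delta}N,\quad l=0,\dots,N-1.
$$

Since $\delta^{\nu-1}\le N^{-3}$, Lemma 4 applies.

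The first stage has the variables of the linear program for $H$, a tender vector $z=z^1+u$, and weights $\lambda_{jl}\ge0$ with

$$
\sum_l\lambda_{jl}=1,\qquad u_j=\sum_l\lambda_{jl}s_l,\qquad j=1,\dots,k.
$$

For each clause, we require a total weight of at least one on the pairs $(j,l)$ for which assignment $l$ of group $j$ satisfies the clause. The first-stage cost is the objective of the program for $H$ plus $\sum_{j,l}\lambda_{jl}s_l^2$. If $X$ is empty, then the formula is unsatisfiable. Otherwise the model has curvature κ by Lemma 3(c).

After minimizing over the auxiliary variables, the objective of (1) is within ε of $\sum_jV_j$, where

$$
V_j:=\sum_l\lambda_{jl}s_l^2-u_j^2=\frac12\sum_{l,l'}\lambda_{jl}\lambda_{jl'}(s_l-s_{l'})^2\ge\frac{\delta^2}{2N^2}\Big(1-\max_l\lambda_{jl}\Big).
$$

If the formula is satisfiable, then the optimal value is at most ε. Every ε-optimal solution then has $V_j\le3\varepsilon$, and hence $\max_l\lambda_{jl}>1-1/k$, for all $j$. Select an assignment of maximum weight in each group. These assignments satisfy every clause, because all other pairs together have weight less than one.

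So we can decide satisfiability by running the supposed algorithm for its time bound and checking the selected assignment. We have $\ell\le\varepsilon^{-1}n^{O(1)}$ and $1/\varepsilon=O(N^{2+6/(\nu-1)})$. The total time is $2^{\theta n}n^{O(1)}$, where $\theta=(2+6/(\nu-1))a/k<1$ does not depend on the clause width. This contradicts SETH. □

### 5.3 Classification

Call an exponent $a\ge0$ *attainable* for ρ if the following holds. For every $\kappa>0$ there are an $\bar\eta>0$ and an algorithm that finds ε-optimal solutions in time $O((\ell+1/\varepsilon)^a)$ for all normal models with curvature κ and granularity at most $\bar\eta$. Let $e(\rho)$ be the infimum of the attainable exponents, with $\inf\emptyset=\infty$. Note that an algorithm may demand any amount of dispersion as a function of ρ and κ.

**Theorem 5** *Assume SETH and the conventions of Sect. 2.3. There is an absolute constant $b$ such that, for every spectral risk measure ρ with bounded spectrum:*

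*(a) if ρ is regular with $k$ jumps, then $|e(\rho)-k/2|\le b$;*

*(b) if ρ has infinitely many singular levels, then $e(\rho)=\infty$.*

*In particular, if the continuous part of φ is absolutely continuous with a derivative of bounded variation, then $e(\rho)$ is finite if and only if the Kusuoka measure has finitely many atoms.*

**Proof** Theorem 2 gives $e(\rho)\le k/2+2b_1$ in case (a). The models in Theorem 4 have a fixed curvature and arbitrarily small granularity $1/\sigma$. So if ρ has at least $k$ singular levels, every attainable exponent satisfies $\max\{a,b_2\}\ge k/2$. This proves the lower bound in (a), and letting $k\to\infty$ proves (b). □

Part (b) also covers every Kusuoka measure with a non-zero singular continuous part. The sizes of the jumps affect the constants in the running time, but they do not affect the leading term $k/2$ of the exponent.

These results are consistent with the experiments in [6]. Those experiments measure the error of one convex approximation, which can shrink when a jump is split into smaller ones. Theorem 5 measures the worst-case cost of removing the remaining error, which grows with the number of jumps.

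## 6 Conclusion

We considered MIR models with a dispersed normal right-hand side and an LP-relaxation that is strongly convex near its optimum. For regular spectral risk measures, these models can be solved to any accuracy with polynomially many second-stage solves, in unrestricted dimension. Under SETH, the optimal exponent is half the number of jumps of the spectrum, up to an absolute additive constant. For accurate computation, this is a reason to keep a smooth spectrum rather than discretize it.

Several cases remain open. For irregular spectra with finitely many singular levels we have only the lower bound. Our hard models use a continuous recourse action, and pure integer recourse may have a smaller exponent. We have also not treated random $q$ or $T$, flat LP-relaxations, or non-spectral risk measures.

## Appendix: proof of Lemma 4

We write $-Q(z^1+u)-\|u\|^2$, up to a small error, in terms of convex functions of one variable. Each approximation below is made with an error that is a sufficiently small fraction of ε.

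*Step 1: polynomials.* By polarization, the homogeneous polynomials of each degree are spanned by powers of rational linear forms. So we can fix rational vectors $\xi_1,\dots,\xi_{n_\nu}$ with $\|\xi_l\|_1\le1$ such that every polynomial $p$ of degree at most ν decomposes as

$$
p(u)=\sum_lp_l(\xi_l^Tu).
$$

The decomposition can be taken linear in $p$ and such that it preserves the degree of each homogeneous part. Put $\Theta(u):=\sum_l(\xi_l^Tu)^2\le n_\nu\|u\|^2$.

Call a function on $[0,\delta]^k$ *simple* if it is an affine function plus at most $n_\nu+k$ convex terms, each a polynomial of degree at most ν in one linear form. All coefficients must be bounded independently of δ and ε. There is a constant $C_\nu$ with the following property: if $p$ has bounded coefficients and its non-constant coefficients are at most $s$ in absolute value, then $p+C_\nu s\Theta$ is simple. Indeed, $|p_l''|\le2C_\nu s$ on $[-1,1]$.

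*Step 2: the function $Q_2$.* Extend Γ to a convex function on $\mathbb R$ with slopes in $[0,\phi(1)]$. By (10), we may truncate (9) at $t=O(\log(1/\varepsilon))$. The $t$-derivative of the integrand is $-\Gamma'(P)\,\partial_tP$. It has bounded variation, uniformly on $U$, because $\Gamma'(P)$ is bounded and monotone in $t$. So the midpoint rule on each ramp has a total error of the order of the squared mesh. We obtain $O(\varepsilon^{-1/2}\log(1/\varepsilon))$ nodes $t_i$ with weights $\omega_i>0$. The weights on each retained ramp sum to η, so

$$
\sum_i\omega_ie^{-t_i}\le2,\qquad\sum_i\omega_i=O(\log(1/\varepsilon)).
$$

Replace $P(t_i,z^1+u)$ by its Taylor polynomial $P_i(u)$ of degree ν. By (10), the total error is $O(\delta^{\nu+1})$. By (10) and Step 1, there is a constant $C'$, independent of $A$ and σ, such that $\Theta_i:=C'e^{-t_i}\Theta$ and $P_i+\Theta_i$ are simple. The function

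$$
\Psi(s,s'):=\Gamma(s-s')+\phi(1)s'
$$

is convex and non-decreasing in both arguments. Up to the errors above,

$$
-Q_2(z^1+u)=\sum_i\omega_i\Big(\Psi\big(P_i(u)+\Theta_i(u),\Theta_i(u)\big)-\Gamma(1)\Big)-C''\Theta(u), \tag{13}
$$

where $C'':=\phi(1)C'\sum_i\omega_ie^{-t_i}\le2\phi(1)C'$.

*Step 3: the function $Q_1$.* Choose $M\ge2+2n_\nu(1+2\phi(1)C')$. This is not circular, since $C'$ depends on neither $A$ nor σ. Replace

$$
-Q_1(z^1+u)-C''\Theta(u)-\|u\|^2
$$

by its Taylor polynomial of degree ν, with error $O(\delta^{\nu+1})$. By the choice of $M$, its quadratic part is Θ plus a positive semidefinite form. That form is a sum of $k$ squares of linear forms. The terms of degree at least three equal $\sum_lp_l(\xi_l^Tu)$, with fixed polynomials $p_l(s)=O(s^3)$. For small δ, each $p_l(s)+s^2$ is convex on $[-\delta,\delta]$. Hence the Taylor polynomial is simple. Adding it to the sum over $i$ in (13) gives the desired approximation of $-Q(z^1+u)-\|u\|^2$.

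*Step 4: linearization.* A convex Lipschitz function on a bounded interval is within $\varepsilon'$ of a maximum of $O(\varepsilon'^{-1/2})$ affine functions. To see this, interpolate on a partition in which each piece has both length and interior slope increase at most $\sqrt{\varepsilon'}$. Take $\varepsilon'$ of order $\varepsilon/\log(1/\varepsilon)$. Apply this to all univariate terms of the simple functions, and to Γ on $[-1,2]$, keeping the slopes of Γ in $[0,\phi(1)]$. The approximation of Ψ then remains non-decreasing in both arguments. Therefore epigraph variables represent the composition exactly as a linear program, and these variables can be bounded.

This program has $\varepsilon^{-1}\log^{O(1)}(1/\varepsilon)$ non-zero coefficients, each needed to $O(\log(1/\varepsilon))$ digits. They are obtained from values of φ, Φ and derivatives of Φ by arithmetic, one-dimensional bisection, and Riemann–Stieltjes sums in $t$ and β. No integral has more than these two variables, so the exponent of the construction time is absolute. □
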